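# The unraveling of marriage through friends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much heterogeneity the marriage market of Bolletta and Merlino (2022) can bear. We allow any number of education levels, with bounded gains from marriage, and suppose that friends offer a single only partners who rank at most $\varepsilon$ lower in the education distribution. In every symmetric equilibrium of the large market, whatever the cost of socialization, only a share $O(\varepsilon)$ of the population invests in friends. As the number $A$ of spare dates per single grows, the best constant in this bound is asymptotic to $\sqrt{2\pi A}\,e^{A/2}$. Under the original introduction rule, with many levels of equal size and a continuous schedule of gains, a recursion gives the largest number of levels that socialize, exactly for all but countably many $A$. With two levels, we find the exact condition for an interior equilibrium to exist at some cost. It shows that the existence result of Bolletta and Merlino fails when the educated are too few.

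## 1 Introduction

The economics of marriage that began with Becker (1973) treats partners as differing in quality. It has said less about how these differences affect the way people meet. Bolletta and Merlino (2022), henceforth BM, model one important channel. Individuals invest in friendships, and married people pass the potential partners they meet to their single friends.

With identical individuals, BM show that an equilibrium with positive socialization exists whenever socialization is cheap enough. Their Proposition 5 asserts the same for two education levels, under the rule that nobody is offered a less educated partner by a friend. Their simulations suggest that heterogeneity leaves the qualitative predictions unchanged.

Our purpose is to find how far this conclusion extends. We keep their friendship technology and payoffs, but allow any number of levels. We also relax their rule by allowing offers of somewhat less educated partners. The *tolerance* $\varepsilon$ measures how far down the education distribution such offers can reach.

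If everybody makes the same exogenous investment, the matching rate through friends stays bounded away from zero, however small $\varepsilon$ is. If investment is chosen, the network unravels from the top. With bounded gains from marriage, only the least educated $O(\varepsilon)$ of the population socializes in any symmetric equilibrium. The bound holds at every cost, because cheaper socialization also brings more competition for each introduction.

We then show that this bound is sharp. Let $A$ be the number of spare dates per single. Take BM's rule, $K$ levels of equal size, and gains that follow a continuous schedule. For large $K$, the largest number of levels that can socialize is an explicit integer $N(A)$, up to an error of one at countably many values of $A$. This integer depends neither on $K$ nor on the schedule. For example, $N(1)=4$ and $N(2)=9$. As $A$ grows, $N(A)\sim\sqrt{2\pi A}\,e^{A/2}$, which matches our general upper bound, including its constant.

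The same force operates in BM's own two-level model. There we obtain a necessary and sufficient condition for an interior equilibrium to exist at some cost. It fails on an open set of parameters, which gives counterexamples to their Proposition 5.

The closest earlier work is BM, who build on the job contact networks of Calvó-Armengol (2004) and Galeotti and Merlino (2014), and on the socialization technology of Cabrales et al. (2011). Our derivation of the meeting rates follows BM. Dwork et al. (2024) bound the losses from congestion in a related model, in which individuals form too many links. Angelis and Bramoullé (2026) show that exogenous dispersion in search intensity lowers matching. Here the dispersion arises in equilibrium and can exclude almost everybody. Unraveling from the top goes back to Akerlof (1970), and Damiano et al. (2005) show that small participation costs destroy sorting in a dynamic matching market. Our mechanism involves neither private information nor timing.

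Section 2 sets up the model and Section 3 computes the meeting rates. Section 4 treats many levels of education, and Section 5 returns to two. Section 6 closes the paper. The Appendix contains the proofs.

## 2 The model

### 2.1 Marriage formation

There are $n$ men and $n$ women. Education levels $k=1,\dots,K$ run from the highest to the lowest, and level $k$ makes up a share $h_k>0$ of each gender. Being single yields $0$. A spouse of level $k$ yields $Y_k$, where
$$Y\ge Y_1\ge\dots\ge Y_K\ge 1 .$$
Everybody starts out married within their own level and divorces with probability $d\in(0,1)$. Independently, with probability $a\in(0,1)$, each person directly meets a potential partner of their own level. A married person who does so holds a *spare date*.

### 2.2 Meetings through friends

A single of level $k$ is *eligible* for spare dates of levels $j\le\tau(k)$, where $\tau$ is nondecreasing and $k\le\tau(k)\le K$. The holder of a spare date passes it to an eligible single friend chosen uniformly at random, if there is one. As in BM, the rule is exogenous and any introduction can be turned into a marriage. The *tolerance* of the market is
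$$\varepsilon=\max_k\,\big(h_k+h_{k+1}+\dots+h_{\tau(k)}\big).$$
We call $\tau(k)=k$ the *baseline rule*. Under it, $\varepsilon$ is the largest share of any level. BM's model is the baseline rule with $K=2$, shares $(h,1-h)$ and gains $(Y,1)$.

### 2.3 Network formation and timing

First, each individual $i$ chooses an investment $s_i\ge0$ at cost $cs_i$, where $c>0$. Two people $i,j$ of the same gender become friends with probability $\min\{s_is_j/\sum_l s_l,\,1\}$, where the sum runs over their gender. No links form if the sum is zero. Divorces and direct meetings come next, and introductions come last.

### 2.4 Utilities and equilibrium

A single with no direct meeting marries the best partner offered by a friend. A single who directly meets another single marries that person. A single who directly meets a married person may be introduced to one of that person's friends.

In a large market, own investment affects only the first of these three cases. Up to a constant, expected utility at level $k$ is therefore $d(1-a)V_k-cs_i$, where $V_k$ is the expected gain from the best partner offered by one's friends.

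Following BM, we work in the limit $n\to\infty$. An *equilibrium* always means a symmetric pure equilibrium of this large market, in which everybody of level $k$ invests the same $s_k$. Level $k$ is *active* if $s_k>0$, and the equilibrium is *interior* if all levels are active. We write $H$ for the total share of the active levels.

People at an inactive level have no friends, and neither do the people they meet directly. Hence $H$ bounds the proportion of singles who marry through friends by either channel.

## 3 Marriage rate through friends

Define
$$A=\frac{a(1-d)}{d},\qquad \kappa=\frac{c}{d^2(1-a)},\qquad x_k=ds_k,\qquad z_k=\sum_{j\ge k}h_jx_j .$$
Thus $A$ is the number of spare dates per single. The levels eligible for a date of level $j$ are those with $k\ge\sigma(j)$, where $\sigma(j)=\min\{k:\tau(k)\ge j\}$.

Take such an eligible single who invests $x/d$. The number of her friends who hold a spare date of level $j$ is Poisson with mean $Ah_jx_jx/z_1$. Each of them has a Poisson number of other eligible single friends, with mean $\nu=x_jz_{\sigma(j)}/z_1$, and so picks her with probability $(1-e^{-\nu})/\nu$. Her numbers of introductions to the various levels are thus independent Poisson variables with means $\alpha_jx$, where
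$$\alpha_j=\frac{Ah_ju_j}{z_{\sigma(j)}},\qquad u_j=1-e^{-x_jz_{\sigma(j)}/z_1}. \tag{1}$$
We set $\alpha_j=0$ if $x_j=0$.

Let $L_j=\alpha_1+\dots+\alpha_j$, with $L_0=0$, and let $\Lambda_k=L_{\tau(k)}$. Then
$$V_k(x)=\sum_{j\le\tau(k)}Y_j\big(e^{-L_{j-1}x}-e^{-L_jx}\big). \tag{2}$$
A profile is an equilibrium when each $x_k$ maximizes $V_k(x)-\kappa x$, taking the rates (1) as given.

A single of level $k$ expects $r_k=\Lambda_kx_k$ introductions. The average matching rate through one's own friends is
$$\Psi=\sum_kh_k(1-e^{-r_k}).$$

For BM's model, (1) and (2) give exactly the first order conditions in the proof of their Proposition 5. The closed form for $\Psi_{l,l}$ displayed in their Section 4 has an extra factor in the exponent. That factor appears neither in the limit of their finite-market formula $\phi_{l,l}$ nor in their first order conditions, and we follow these two.

## 4 Many levels of education

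### 4.1 Exogenous friendship network

We first check that selective introductions do not close the friendship channel mechanically.

**Proposition 1.** *Suppose everybody invests $s>0$, and let $b=A(1-e^{-ds})$. For all shares and every rule $\tau$,*
$$\Psi\ge 1-\frac{1-e^{-b}}{b}>0 .$$

The reason is that a typical single remains eligible for a sizeable part of the spare dates, however finely education is graded.

### 4.2 Endogenous friendship network

Once investment is chosen, the picture changes.

**Proposition 2.** *The following bounds hold in every equilibrium, for every cost $c>0$, every number of levels, all shares, all gains in $[1,Y]$ and every rule $\tau$.*

1. *$H\le(1+2A)\,Ye^{A+1}\,\varepsilon$.*
2. *For fixed $Y$, as $A\to\infty$,*
$$H\le(1+o(1))\sqrt{2\pi A}\;e^{A/2}\,\varepsilon ,$$
*where the $o(1)$ term depends only on $A$ and $Y$.*

*Moreover, every level below an active level is active.*

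For given $a$, $d$ and $Y$, marriages through friends therefore vanish as $\varepsilon\to0$. This remains true if the cost goes to zero at any speed and the most favorable equilibrium is selected.

To see why, consider the highest active level. It is eligible for a mass of at most $A\varepsilon$ spare dates held by people with friends, and it competes for them with everybody who socializes. It invests only if $\kappa z_1<YA\varepsilon$. So total spending on socialization is of order $\varepsilon$, whatever the unit cost. But active singles receive at most $A$ introductions on average, so many of them are far from satiated and willing to spend a substantial amount. The two facts are compatible only if few people are active.

The next result counts the active levels exactly. Set $\rho_1=0$ and $p_1=1$. As long as $p_{k-1}>0$, define
$$\rho_k=\rho_{k-1}+\log\Big(1+\frac1{p_{k-1}}\Big),\qquad p_k=p_{k-1}+1-\frac{\rho_k}{A}. \tag{3}$$
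Since $p_k\le k$, we have $\rho_k\ge\log k$, so the recursion reaches a term $p_k\le0$ and stops. Let $N(A)$ be the number of positive terms $p_k$. Call $A$ *exceptional* if the last term $p_{N(A)+1}$ equals zero.

**Proposition 3.** *Fix $a$, $d$ and a continuous nonincreasing schedule $y:[0,1]\to[1,Y]$. Take the baseline rule, with $h_k=1/K$ and $Y_k=y(k/K)$. For all sufficiently large $K$:*

1. *If $c$ is small enough, then for each $m=1,\dots,N(A)$ there is an equilibrium in which exactly the $m$ lowest levels are active.*
2. *No equilibrium, at any cost, has more than $N(A)$ active levels. If $A$ is exceptional, this bound is replaced by $N(A)+1$.*

*The function $N$ is nondecreasing, there are at most countably many exceptional values, and*
$$N(A)=(1+o(1))\sqrt{2\pi A}\;e^{A/2}\qquad\text{as }A\to\infty. \tag{4}$$

Here $\varepsilon=1/K$, so part 1 gives equilibria with $H=N(A)\varepsilon$. Hence the second bound of Proposition 2 cannot be improved for any $Y$, even in its constant.

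From (3), $N(A)=1$ for $A\le\frac12\log2$, and $N(A)=2$ for $\frac12\log2<A\le\log2$. Further, $N(1)=4$ and $N(2)=9$, where the leading term of (4) gives $4.1$ and $9.6$. For instance, if $d=1/3$ and $a=1/2$, a finely graded market can sustain four active levels and never five. More direct meetings, such as those brought by online dating, can let the network reach more levels. Its share of the population still vanishes as $K$ grows.

When divorce is rare, $N(A)$ is large, but reaching it requires a very low cost.

**Proposition 4.** *Take the baseline rule and levels of equal size, and let $R=Yad(1-a)(1-d)/c$. Every equilibrium has at most $R\max\{1,R/e\}$ active levels.*

BM's two-level simulations use $c=.003$, $d=.015$ and $Y=2$. These values give $R<2.47$ for every $a$. With them, at most two levels of equal size can be active, however many there are.

## 5 Two levels of education

We now return to BM's model, in which the educated form a share $h$ and yield the gain $Y>1$.

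**Proposition 5.** *In this model, the following are equivalent:*

1. *an interior equilibrium exists for some $c>0$;*
2. *an interior equilibrium exists for all sufficiently small $c>0$;*
3. *the parameters satisfy*
$$h\Big[1+Y\big(e^{Ah/(1-h)}-1\big)\Big]>e^{-A}. \tag{5}$$

The left side of (5) increases from $0$ to $\infty$ as $h$ runs over $(0,1)$. The educated therefore need a critical mass, and lowering the cost cannot make up for its absence. For example, let $a=d=1/2$, $h=1/3$ and $Y=2$. The two sides of (5) are about $.523$ and $.607$, so no interior equilibrium exists at any cost. More generally, for any $d$, $h$ and $Y$, the condition fails when $a$ is small enough.

This contradicts Proposition 5 of BM, which asserts statement 2 for every $h\in(0,1)$. Their argument solves each first order condition separately, and the two need not have a common solution. Condition (5) is exactly the hypothesis their result needs. It holds at the parameters of their simulations.

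## 6 Conclusions

In a homogeneous market, cheap socialization is enough to sustain marriages through friends. With ranked partners and selective introductions it is not. The network covers a share of the population at most proportional to the tolerance, and we have found the asymptotically best constant of proportionality. Within this framework, widespread marriage through friends requires coarse classes, tolerant introductions, very unequal gains, or many spare dates per single.

Like BM, we have taken the introduction rule as given and socialization as undirected. It remains open whether the network survives when standards arise from repeated search, as in Burdett and Coles (1997), or when individuals can choose friends by education.

## Appendix A: Proofs

### Preliminaries

Let $\phi_x(L)=Le^{-Lx}$. Differentiating (2) and summing by parts gives
$$V_k'(x)=\sum_{j\le\tau(k)}Y_j\big[\phi_x(L_j)-\phi_x(L_{j-1})\big]=\sum_{j\le\tau(k)}\omega_j\,\phi_x(L_j), \tag{A-1}$$
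where $\omega_j=Y_j-Y_{j+1}\ge0$ for $j<\tau(k)$, and $\omega_{\tau(k)}=Y_{\tau(k)}\ge1$. The weights other than the last sum to at most $Y-1$.

So $V_k$ is either zero or strictly concave. In equilibrium, level $k$ is active exactly when $V_k'(0)>\kappa$, and then $V_k'(x_k)=\kappa$. Since $V_k'(0)=\sum_{j\le\tau(k)}Y_j\alpha_j$ is nondecreasing in $k$, every level below an active level is active.

When analyzing a nonzero equilibrium, we delete the inactive levels and number the others $1,\dots,m$. This leaves the rates (1) unchanged. So does multiplying all shares by a constant. In Lemmas 1 and 2 and the proof of Proposition 2, we measure shares in units of $\varepsilon$, so that
$$h_k+\dots+h_{\tau(k)}\le1\quad\text{for all }k .$$

Put $\Lambda_0=0$, $\tau(0)=0$ and $z_{m+1}=0$. We have $\sigma(j)=i$ exactly when $\tau(i-1)<j\le\tau(i)$. Hence (1) gives, for $k\le l$,
$$\sum_{i=k}^{l}(\Lambda_i-\Lambda_{i-1})z_i=A\sum_{\tau(k-1)<j\le\tau(l)}h_ju_j\le A\sum_{j=k}^{\tau(l)}h_j . \tag{A-2}$$
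In particular, $\Lambda_1z_1\le A$. Summation by parts also gives
$$\sum_{i\ge k}h_ir_i=\Lambda_{k-1}z_k+\sum_{i\ge k}(\Lambda_i-\Lambda_{i-1})z_i\le\Lambda_{k-1}z_k+A\sum_{i\ge k}h_i . \tag{A-3}$$
Finally, let $t_k=\log(\Lambda_k/\Lambda_1)$, so that $0=t_1\le\dots\le t_m$.

**Lemma 1.** *In a nonzero equilibrium:*

*(a) If $j<k$ and $x_j\le x_k$, then $\alpha_j/h_j\le\alpha_k/h_k$.*

*(b) If $j<k$ and $\Lambda_kx\le1$, then $V_j'(x)\le V_k'(x)$. In particular, $r_k\le1$ implies $x_j\le x_k$.*

*(c) For every $k$, $\;e^{t_k-r_k}\le1+(Y-1)\min\{1,\,r_ke^{-t_k}\}$.*

*Proof.* (a) The expression $(1-e^{-xz/z_1})/z$ increases in $x$ and decreases in $z$, and $z_{\sigma(k)}\le z_{\sigma(j)}$.

(b) The function $\phi_x$ increases on $[0,1/x]$. So all terms of the first sum in (A-1) are nonnegative, and $V_j'(x)$ is a partial sum of them. Taking $x=x_k$ gives $V_j'(x_k)\le\kappa$, that is, $x_j\le x_k$.

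(c) We may assume $e^{t_k-r_k}>1$. Let $\ell_j=L_j/\Lambda_1$ and $\xi=\Lambda_1x_k=r_ke^{-t_k}$. With the weights of level $k$, we can write $V_1'(0)=\sum_{j\le\tau(k)}\omega_j\min\{L_j,\Lambda_1\}$. Since $V_k'(x_k)=\kappa<V_1'(0)$,
$$\sum_{j\le\tau(k)}\omega_j\big[\ell_je^{-\ell_j\xi}-\min\{\ell_j,1\}\big]<0 .$$
The last bracket equals $e^{t_k-r_k}-1>0$. Every other bracket is at least $-(1-e^{-\xi})$. For $\ell_j\le1$ this is immediate. For $1\le\ell_j\le e^{t_k}$, the function $\ell e^{-\ell\xi}$ is quasi-concave, so its value at $\ell_j$ is at least $\min\{e^{-\xi},e^{t_k-r_k}\}=e^{-\xi}$. Hence $e^{t_k-r_k}-1\le(Y-1)(1-e^{-\xi})$, which implies (c). ∎

For an interval $J$, let $\mu J$ be the total share of the levels with $t_k\in J$. For $t\ge0$, let
$$Z(t)=\sum_{k:\,t_k>t}h_kr_ke^{-t_k}.$$
Then $Z$ is nonincreasing, equals $\Lambda_1z_k$ on $[t_{k-1},t_k)$, and is at most $A$.

**Lemma 2.** *For $0\le t<t'$:*

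*(a) $\mu[0,t]\le(1+A)e^t$.*

*(b) $\sum_{k:\,t_k>t}h_k(r_k-A)\le e^tZ(t)$.*

*(c) $\int_t^{t'}e^vZ(v)\,dv\le A\big(\mu(t,t']+1\big)$.*

*Proof.* (a) Cover the levels with $t_k\le t$ by three groups.

- Those with $k\le\tau(1)$ have total share at most $1$.
- Those with $r_k>1$ have $\Lambda_1x_k>e^{-t}$. As $\Lambda_1z_1\le A$, their share is at most $Ae^t$.
- For the rest, Lemma 1(a) and (b) give $\alpha_k/h_k\ge\max_{j\le\tau(1)}\alpha_j/h_j\ge\Lambda_1$. Their rates $\alpha_k$ sum to at most $(e^t-1)\Lambda_1$, so their share is at most $e^t-1$.

Parts (b) and (c) are trivial if no level has $t_k>t$. Otherwise let $k$ be the first such level.

(b) Apply (A-3), noting that $\Lambda_{k-1}z_k\le e^tZ(t)$.

(c) Let $l$ be the first level with $t_l>t'$, or $l=m$ if there is none. The integral of $e^vZ(v)$ over $[t_{i-1},t_i]$ is $(\Lambda_i-\Lambda_{i-1})z_i$. By (A-2), the integral in (c) is therefore at most $A(h_k+\dots+h_{l-1}+1)$. The levels $i=k,\dots,l-1$ all have $t_i\in(t,t']$. ∎

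Equilibria will be constructed by a shooting argument combined with Brouwer's theorem. Take the baseline rule and $m\ge2$ levels, so that $V_k'$ depends on the profile only through $\Lambda_1,\dots,\Lambda_k$. Given $\theta\ge0$ and $u\in(0,1]^m$, define a *trial sequence* by
$$\Lambda_1=e^\theta/Y_1,\qquad z_1=Ah_1u_1/\Lambda_1,$$
and then successively by
$$V_k'(x_k)=1,\qquad z_{k+1}=z_k-h_kx_k,\qquad\Lambda_{k+1}=\Lambda_k+\frac{Ah_{k+1}u_{k+1}}{z_{k+1}}.$$
The last step is taken only if $k<m$ and $z_{k+1}>0$. Since $V_k'(0)\ge e^\theta$, the solution $x_k\ge0$ exists and is unique, and it is positive if $\theta>0$. Where defined, the sequence is continuous in $\theta$, $u$ and the gains.

**Lemma 3.** *Suppose $z_2,\dots,z_{m+1}>0$ at $\theta=0$ and $u=(1,\dots,1)$. Then an interior equilibrium exists for all sufficiently small $c$.*

*Proof.* Keep $u=(1,\dots,1)$ at first. Let $\theta^*$ be the supremum of the $\theta$ such that $z_2,\dots,z_m$ are positive throughout $[0,\theta]$. Since $\Lambda_1z_2=h_1(A-\theta)$, we have $0<\theta^*\le A$. By continuity there is a first index $k\le m$ with $z_k(\theta^*)=0$.

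As $\theta\uparrow\theta^*$, we have $\Lambda_k\to\infty$ and $\Lambda_kz_k=\Lambda_{k-1}z_k+Ah_k\to Ah_k$. Also $1=V_k'(x_k)\ge\Lambda_ke^{-r_k}$, so $r_k\to\infty$. Hence $\Lambda_kz_{k+1}=\Lambda_kz_k-h_kr_k$ is negative just below $\theta^*$. By the definition of $\theta^*$, this forces $k=m$.

We can thus choose $0<\theta_0<\theta_1<\theta^*$ with $z_{m+1}(\theta_0)>0>z_{m+1}(\theta_1)$. For small $\delta>0$, the trial sequence is defined and continuous on the box $B=[\theta_0,\theta_1]\times[1-\delta,1]^m$, and these two signs persist on the faces $\theta=\theta_0$ and $\theta=\theta_1$. On $B$, the numbers $x_kz_k/z_1$, for $k\le m$, are bounded away from zero.

Map $(\theta,u)$ to $(\theta',u')$, where $\theta'$ is the point of $[\theta_0,\theta_1]$ nearest to $\theta+z_{m+1}$, and
$$u_k'=1-\exp\Big(-\frac{x_kz_k}{\kappa z_1}\Big).$$
For small $\kappa$ this is a continuous map of $B$ into itself, so it has a fixed point. The signs on the two faces force $z_{m+1}=0$ there, so $z_k=\sum_{j\ge k}h_jx_j$. By (1), the profile $(x_k/\kappa)_k$ generates the cumulative rates $\kappa\Lambda_k$. By (A-1), every level then has marginal gain $\kappa$. This profile is an interior equilibrium. ∎

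### Proof of Proposition 1

Let $x=ds$, and fix $j$. Write $z_{\sigma(j)}=qx$, with $0<q\le1$. By concavity, $\alpha_jx=Ah_j(1-e^{-qx})/q\ge bh_j$. Hence $r_k\ge b(h_1+\dots+h_k)$. So $\Psi$ is at least an upper Riemann sum of
$$\int_0^1(1-e^{-bv})\,dv=1-\frac{1-e^{-b}}b .\qquad ∎$$

### Proof of Proposition 2

The last assertion was shown in the preliminaries. It remains to bound $H/\varepsilon=\mu[0,\infty)$.

**Part 1.** Lemma 1(c) gives $r_k\ge t_k-\log Y$. Take $t=A+1+\log Y$. Levels with $t_k>t$ have $r_k-A\ge1$, so Lemma 2(b) gives $\mu(t,\infty)\le Ae^t$. Adding Lemma 2(a) proves the bound.

**Part 2.** Let $A$ be large. All error terms below depend only on $A$ and $Y$. Put
$$v_0=\log(YA^5),\qquad T=\frac{3A}2,\qquad\zeta=1-A^{-5},\qquad F(v)=v-\frac{v^2}{2A}=\frac A2-\frac{(v-A)^2}{2A}.$$

If $t_k\ge v_0$, then $r_k\ge\zeta t_k$. Indeed, when $r_k\le t_k$, Lemma 1(c) gives $t_k-r_k\le Yt_ke^{-v_0}=A^{-5}t_k$. Let $\psi(v)=e^v/(\zeta v)$, which satisfies $0\le\psi'\le\psi$ for $v\ge1$. Then
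$$h_k\le\psi(t_k)\,h_kr_ke^{-t_k}\qquad\text{whenever }t_k\ge v_0. \tag{A-4}$$

*Gaussian decay of $Z$.* Take a grid $v_i=v_0+i\eta$, for $i=0,\dots,I$, with $v_I=T$ and $A^{-2}\le\eta\le2A^{-2}$. Write $Z_i=Z(v_i)$. Lemma 2(c) and (A-4) give
$$\eta e^{v_{i-1}}Z_i\le A\psi(v_i)(Z_{i-1}-Z_i)+A .$$
Dividing by $A\psi(v_i)$, we obtain
$$(1+\gamma_i)Z_i\le Z_{i-1}+v_ie^{-v_i},\qquad\gamma_i=\zeta e^{-\eta}\,\frac{\eta v_i}{A}.$$
Let $\Pi_i=\prod_{j=1}^i(1+\gamma_j)$. Since $\log(1+\gamma_j)=(1+O(A^{-2}))\,\eta v_j/A$, we have, uniformly in $i$,
$$\log\Pi_i=\frac{v_i^2-v_0^2}{2A}+O(1/A)=\frac{v_i^2}{2A}+o(1).$$
Iterating the inequality for $Z_i$ yields
$$\Pi_iZ_i\le Z_0+\sum_{j=1}^{i}\Pi_{j-1}v_je^{-v_j}\le A+(1+o(1))\,I\,T\max_je^{-F(v_j)}.$$
The function $F$ is concave and $F(T)=3A/8$, so $F(v_j)\ge F(v_0)=v_0-o(1)$. As $IT=O(A^4)$, the last term is $O(1/A)$. Since $Z$ is nonincreasing and $v^2/(2A)$ changes by $O(\eta)$ between grid points,
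$$Z(v)\le(1+o(1))\,Ae^{-v^2/(2A)}\qquad\text{uniformly on }[v_0,T]. \tag{A-5}$$

*Adding up the shares.* By (A-4), integration by parts and (A-5),
$$\mu(v_0,T]\le\psi(v_0)Z(v_0)+\int_{v_0}^T\psi'(v)Z(v)\,dv\le O(A^6)+(1+o(1))\int_{v_0}^T\frac Av\,e^{F(v)}\,dv .$$
On $|v-A|\le A^{2/3}$ we have $A/v=1+o(1)$. The rest of the range contributes $O(A^2e^{A/2-A^{1/3}/2})$. So the last integral is $(1+o(1))\sqrt{2\pi A}\,e^{A/2}$.

The two remaining ranges are negligible. Lemma 2(a) gives $\mu[0,v_0]=O(A^6)$. Lemma 2(b) and (A-5) give
$$\mu(T,\infty)\le\frac{e^TZ(T)}{\zeta T-A}=O(e^{3A/8}).\qquad ∎$$

### Proof of Proposition 3

The recursion (3) is *monotone*: lowering $\rho_{k-1}$ and raising $p_{k-1}$ lowers $\rho_k$ and raises $p_k$. Since $\rho_k>0$ for $k\ge2$, induction shows that raising $A$ keeps each such $p_k$ defined and strictly raises it. Hence $N$ is nondecreasing, and each index $k$ contributes at most one exceptional value.

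Below we rescale all shares to $1$ and write $g=y(1)$. For fixed $m$, the gains of the $m$ lowest levels tend to $g$ as $K\to\infty$.

**Part 1: construction.** If only the $m$ lowest levels invest, the higher levels can receive no introductions, so zero investment is optimal for them. It suffices to find an interior equilibrium among those $m$ levels.

For $m=1$, the first order condition is $Y_1A\frac{1-e^{-x}}xe^{-A(1-e^{-x})}=\kappa$. As in BM's homogeneous model, it has a solution whenever $\kappa<Y_1A$.

Let $2\le m\le N(A)$. Consider the trial sequence with all gains equal to $g$, $\theta=0$ and $u=(1,\dots,1)$. It satisfies $r_k=\log(g\Lambda_k)$, with $r_1=0$ and $\Lambda_1z_2=A$. For $k\ge2$,
$$\frac{\Lambda_k}{\Lambda_{k-1}}=1+\frac{A}{\Lambda_{k-1}z_k},\qquad\Lambda_kz_{k+1}=\Lambda_{k-1}z_k+A-r_k .$$
Thus $r_k=\rho_k$ and $\Lambda_kz_{k+1}=Ap_k>0$ for $k\le m$. These strict inequalities persist for gains close to $g$, so Lemma 3 applies for large $K$.

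**Part 2: upper bound.** By Proposition 2, the number of active levels is bounded independently of $K$ and $c$. So it suffices to bound any $m\ge2$ that occurs as this number for infinitely many $K$. Take such a sequence of equilibria, with arbitrary costs, and put
$$W_k=g\Lambda_k/\kappa,\qquad S_k=\kappa z_k/g .$$

*Passing to the limit.* By (A-3), $\sum_kr_k\le Am$. By (A-1), $\Lambda_ke^{-r_k}\le\kappa$. So the $r_k$ and $W_k$ are bounded, and we pass to a subsequence on which they converge. The last weight in (A-1) tends to $g$ and the others tend to zero. The first order conditions therefore give $W_k=e^{r_k}\ge1$ in the limit.

From now on, $r_k$, $W_k$ and $S_k$ denote the limits. Let $f(W)=(\log W)/W$ and $W_0=0$. Since $\kappa x_k/g$ tends to $r_k/W_k=f(W_k)$, (A-2) gives
$$S_k=\sum_{j=k}^mf(W_j),\qquad(W_k-W_{k-1})S_k\le A\quad(k=1,\dots,m). \tag{A-6}$$
If $W_k<e$, then $r_j<1$ for all $j\le k$. Far along the sequence, Lemma 1(a) and (b) then give $\alpha_j\ge\alpha_1$ for these $j$, so $W_k\ge kW_1\ge k$. Hence $W_2\ge2$, and $W_k\ge e$ for $k\ge3$.

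*Making the inequalities tight.* If $m\ge3$, hold $W_1$ and $W_2$ fixed, and consider all $(W_3,\dots,W_m)\in[e,\infty)^{m-2}$ that satisfy (A-6). This set is nonempty and closed. It is bounded, because $W_k\ge2W_{k-1}$ implies $A\ge\frac12W_kf(W_k)=\frac12\log W_k$. Replace $(W_3,\dots,W_m)$ by a point of the set with the largest sum.

At this point every inequality with $k\ge3$ is an equality. Otherwise we could raise $W_k$ slightly. Since $f$ decreases on $[e,\infty)$, this lowers the positive numbers $S_1,\dots,S_k$, and it lowers $W_{k+1}-W_k$ if $k<m$. All the inequalities would still hold, contradicting maximality.

*Comparison with (3).* Put $\rho_k'=\log W_k$ and $p_k'=W_kS_{k+1}/A$, with $S_{m+1}=0$. The equalities say that $(\rho_k',p_k')$ obeys (3) for $3\le k\le m$. Moreover $p_k'>0$ for $k<m$, and $p_m'=0$.

The first two inequalities in (A-6) give $W_2S_2\le W_1S_1+(W_2-W_1)S_2\le2A$. Therefore
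$$\rho_2'\ge\log2=\rho_2,\qquad p_2'=\frac{W_2S_2-\log W_2}{A}\le2-\frac{\log2}{A}=p_2 .$$
By monotonicity, $p_k\ge p_k'$ for $2\le k\le m$. Thus $p_1,\dots,p_{m-1}>0$ and $p_m\ge0$. So either $m\le N(A)$, or $m=N(A)+1$ and $A$ is exceptional.

**Proof of (4).** The upper bound follows from part 1 with $y\equiv1$ and from Proposition 2. For the lower bound, let $A$ be large and keep $F$ and $T=3A/2$ as above. Write
$$\Delta_k=\rho_k-\rho_{k-1},\qquad q_k=\frac1{p_{k-1}}=e^{\Delta_k}-1,\qquad\beta_k=1-\frac{\rho_k}A,\qquad E_k=\log p_k-F(\rho_k).$$
Then $E_1=0$ and $p_k=p_{k-1}(1+\beta_kq_k)$. Whenever $p_k>0$,
$$E_k-E_{k-1}=\log(1+\beta_kq_k)-\beta_k\Delta_k-\frac{\Delta_k^2}{2A}.$$

We claim that $p_k>0$ and $E_k\ge-11/A$ as long as $\rho_{k-1}\le T$. Suppose this holds for all earlier indices. Since $F(v)\ge v/4$ on $[0,T]$, we have $q_k\le e^{1-\rho_{k-1}/4}$. Hence $\Delta_k\le2$, and so
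$$\Delta_k\le q_k\le5e^{-\rho_k/4}.$$
If $\rho_k\le A$, then $0\le\beta_k\le1$, and concavity gives $\log(1+\beta_kq_k)\ge\beta_k\Delta_k$. If $\rho_k>A$, then $-1\le\beta_k<0$ and $q_k\le5e^{-A/4}\le\frac12$. Using $q_k-\Delta_k\le q_k^2/2$ and $q_k\le2\Delta_k$, we get
$$\log(1+\beta_kq_k)\ge\beta_kq_k-q_k^2\ge\beta_k\Delta_k-\tfrac32q_k^2\ge\beta_k\Delta_k-15e^{-A/4}\Delta_k .$$
In both cases $p_k>0$, and
$$E_k-E_{k-1}\ge-\int_{\rho_{k-1}}^{\rho_k}\Big(\frac5{2A}e^{-v/4}+15e^{-A/4}\Big)dv .$$
Summing over this and the earlier steps gives $E_k\ge-10/A-15(T+2)e^{-A/4}\ge-11/A$. This proves the claim.

Since $p_{N(A)+1}\le0$, the claim implies that there is a first $m\le N(A)$ with $\rho_m>T$. As $F'\le1$ on $[0,\infty)$, for $2\le k\le m$ we have
$$\int_{\rho_{k-1}}^{\rho_k}e^{F(v)}\,dv\le e^{F(\rho_{k-1})}q_k=e^{-E_{k-1}}\le e^{11/A}.$$
Consequently
$$N(A)\ge e^{-11/A}\int_0^Te^{F(v)}\,dv=(1-o(1))\sqrt{2\pi A}\,e^{A/2}.\qquad ∎$$

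### Proof of Proposition 4

Suppose $m\ge1$ levels are active. By (1), $\alpha_k\le Ah_kx_k/z_1$, so $\Lambda_m\le A$. The highest active level satisfies $Y_1\alpha_1e^{-r_1}=\kappa$, and $R=YA/\kappa$. Hence
$$\Lambda_m/\alpha_1\le Re^{-r_1},\qquad\Lambda_mx_1\le Rr_1e^{-r_1}\le R/e .$$
Let $\lambda=\min\{1,e/R\}$. Lemma 1(b) gives $V_k'(\lambda x_1)\ge V_1'(\lambda x_1)\ge\kappa$, so $x_k\ge\lambda x_1$ for every $k$. Since $z_k\le z_1$ and shares are equal, concavity gives
$$\alpha_k\ge\frac{Ah_k(1-e^{-x_k})}{z_1}\ge\lambda\alpha_1 .$$
Therefore $m\lambda\le\Lambda_m/\alpha_1\le R$. ∎

### Proof of Proposition 5

Let $\xi=Ah/(1-h)$. Statement 2 clearly implies statement 1.

**Statement 3 implies statement 2.** At $\theta=0$ and $u=(1,1)$, the trial sequence has $\Lambda_1=1/Y$, $x_1=0$, $z_2=AhY$ and $\Lambda_2=1/(hY)$. So $z_3>0$ exactly when $x_2<Y\xi$, that is, when $V_2'(Y\xi)<1$. By (A-1), this reads
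$$(Y-1)e^{-\xi}+\frac1he^{-\xi/h}<Y .$$
Since $\xi/h=\xi+A$, this is (5), and Lemma 3 applies.

**Statement 1 implies statement 3.** In an interior equilibrium, let $\xi_1=\alpha_1x_2$ and $\xi_2=\alpha_2x_2$. By (1),
$$\xi_1<\frac{Ahx_2}{z_1}<\xi,\qquad\xi_2=Au_2<A .$$
With $G=(1+\xi_2/\xi_1)e^{-\xi_2}$, the first order condition of the lower level is
$$\kappa=\alpha_1e^{-\xi_1}(Y-1+G).$$

Suppose $x_2\ge x_1$. Lemma 1(a) gives $\xi_2/\xi_1\ge(1-h)/h$, so $G>e^{-A}/h$. On the other hand, $\kappa<V_1'(0)=Y\alpha_1$ gives $G<1+Y(e^{\xi_1}-1)<1+Y(e^\xi-1)$. Together these yield (5).

Suppose instead $x_2<x_1$. Then $\kappa<V_1'(x_2)=Y\alpha_1e^{-\xi_1}$, so $G<1$. Hence
$$\xi_1>\frac{\xi_2}{e^{\xi_2}-1}>\frac A{e^A-1}.$$
Also $z_1>x_2$, so $\xi_1<Ah$. It follows that $h>1/(e^A-1)>e^{-A}$, which implies (5). ∎
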